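\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\sg}[2]{\lceil #1\rfloor^{#2}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On Continuous Finite-Time Control of Euler--Lagrange Systems with Unknown Dry Friction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that a fully actuated Euler--Lagrange system with $n$ degrees of freedom and unknown dry friction can be brought exactly to any set-point, globally and in finite time, by a continuous time-invariant controller. Positions and velocities are measured. Only bounds are known on the inertia, the Coriolis terms, gravity and friction. The loads at rest are assumed bounded and Lipschitz in the position. Friction is set-valued at rest and may include viscous terms and a H\"older-continuous Stribeck effect. The controller is a fractional-power PD law with sufficiently high gain, plus $n$ sufficiently slow, coupled integrators initialized in a known box. It needs no regressor and no excitation. After a transient each integrator reverses its direction at most once. The set of equilibria is stable, and the torque is constant after the settling time. A variant with a discontinuous integrator, and still with continuous torque, has a settling time that is uniform on bounded sets. Two limitations are proved for a point mass. A jump from static to kinetic friction rules out asymptotic stabilization by any time-invariant controller with a continuous output map and locally bounded dynamics. Under a uniqueness condition, a fully continuous controller that keeps the mass at the target for one Coulomb level has unbounded settling time near the target for every higher level.
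\end{abstract}

\section{Introduction}

Proportional--Derivative (PD) feedback with fractional powers regulates a frictionless Euler--Lagrange (EL) system in Finite Time (FT) when gravity is known \cite{BhatBernstein,Hong}. Its advantage over relay control is that the torque is continuous. For unknown gravity, Cruz-Zavala, Moreno and Lor\'ia \cite{CML} recently combined this FT-PD law with a composite estimator, in the spirit of Tomei's adaptive PD \cite{Tomei}. Their FT statements concern frictionless, linearly parameterized models and require an excitation condition along the closed-loop trajectory. When Coulomb friction and measurement noise are added to their simulations, a steady-state error appears. This raises the question of whether continuous FT control is possible at all for a mechanism with dry friction.

Positioning with dry friction is a classical problem \cite{Armstrong}. For a point mass with Coulomb friction, Bisoffi, Da Lio, Teel and Zaccarian \cite{Bisoffi} proved global asymptotic stability under linear PID control. The convergence is only asymptotic, and the stick phases become longer as the error decreases \cite{Bisoffi,Ruderman}. Reset integrators improve the settling and handle Stribeck friction, for one degree of freedom and with jumps in the control signal \cite{Beerens19,Beerens22}. FT convergence is obtained with relay and twisting controllers \cite{Alvarez,Orlov,RudFrid}, with laws that are discontinuous at the target \cite{Levant}, or with gains that blow up at a prescribed time \cite{Song}. Homogeneous and discontinuous integral controllers \cite{Moreno,Mercado} give FT convergence with a continuous control signal, but their theory covers constant or Lipschitz disturbances, and Coulomb friction is neither.

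The difficulty is as follows. To reverse a joint that has stopped, the torque must cross the whole friction interval, whose width does not shrink with the error. For a continuous controller, each crossing takes a time that is bounded away from zero. One can therefore afford only finitely many crossings. With several joints, however, inertial coupling can push a joint that has already arrived past its target, and the correction can disturb the others in turn.

We overcome this difficulty for any number of joints. We keep the FT-PD law of \cite{CML} and replace the estimator by integrators with a shifted dead zone, whose position is proportional to the largest current error. The integrators steer all the joints to the same side of the target and make each wait there for the others. Under Assumptions \ref{a:M}--\ref{a:gains} below, every solution reaches the set-point in finite time and the set of equilibria is stable (Theorem \ref{t:main}). The assumptions require known bounds on the model and suitable gains, and they exclude a jump of the friction at breakaway. We know of no earlier global FT regulation result for multi-joint systems with unknown dry friction under continuous time-invariant feedback.

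Some ingredients are borrowed. Approaching a position from a fixed side is an old remedy for backlash in machine tools. The description of a slowly pulled spring with friction by a play operator is classical \cite{KP}, and the distance to the stick set enters a Lyapunov function in \cite{Bisoffi}. What is new is the feedback that enforces a one-sided approach without any logic, and the estimates that keep the play description valid at every scale and through stick phases of unbounded length.

Section \ref{s:model} states the problem and Section \ref{s:ctrl} gives the adaptation law. Section \ref{s:stab} contains the main results, with two longer proofs left to Appendix \ref{app:proofs}. Section \ref{s:ex} treats an example and two limitations, and Section \ref{s:concl} concludes.

\medskip\noindent{\bf Notation.} We write $\sg{z}{p}=|z|^p\operatorname{sign}(z)$, componentwise for vectors, and $(z)_+=\max\{z,0\}$. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. Solutions are locally absolutely continuous, and differential relations hold almost everywhere.

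\section{Model and problem statement}\label{s:model}

Consider the system
\begin{equation}\label{plant}
M(q)\ddot q+C(q,\dot q)\dot q+g(q)+\tau_f=\tau,\qquad q,\tau\in\mathbb R^n .
\end{equation}
The matrix $M$ is symmetric and of class $C^1$, and $C$ is built from its Christoffel symbols. Thus $C$ is linear in $\dot q$ and $\dot M=C+C^\top$. The friction torque obeys the set-valued law
\begin{equation}\label{fric}
\tau_{fi}\in\begin{cases}
\{F_i^+(q,\dot q)\},&\dot q_i>0,\\
[F_i^-(q,\dot q),\,F_i^+(q,\dot q)],&\dot q_i=0,\\
\{F_i^-(q,\dot q)\},&\dot q_i<0.
\end{cases}
\end{equation}
The functions $g$ and $F_i^\pm$ are continuous, and $F_i^-\le F_i^+$ where $\dot q_i=0$. The controller knows none of $M$, $g$, $F_i^\pm$. It knows only the positive constants in the next two assumptions.

\begin{assumption}\label{a:M}
For all $q$ and $v$, we have $\mu_mI\le M(q)\le\mu_MI$ and $\|C(q,v)\|\le L_c\|v\|$.
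\end{assumption}

\begin{assumption}\label{a:F}
The breakaway torques $h_i^\pm(q):=g_i(q)+F_i^\pm(q,0)$ satisfy $|h_i^\pm|\le\bar h$ and are Lipschitz with constant $L$. Moreover, for some $b\in(0,1)$ and all $q$ and $v$,
\begin{equation}\label{holder}
|F_i^\pm(q,v)-F_i^\pm(q,0)|\le L\big(\|v\|^b+\|v\|\big).
\end{equation}
\end{assumption}

Assumption \ref{a:M} holds for arms with revolute joints. Assumption \ref{a:F} allows asymmetric and position-dependent friction levels, as well as joints without friction. It covers the usual Coulomb--Stribeck--viscous model
\[
F_i^\pm=\pm\Big(F_{ci}+(F_{si}-F_{ci})\,e^{-|\dot q_i/v_{si}|^{\delta_i}}\Big)+F_{vi}\dot q_i
\]
with any exponents $\delta_i>0$, by taking $b\le\min_i\delta_i$.

Fix an arbitrary $q_d\in\mathbb R^n$ and let $e:=q-q_d$. The goal is to achieve $e\equiv0$ after a finite time, from every initial position and velocity, with a continuous torque. We use the FT-PD structure of \cite{CML},
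\begin{equation}\label{ctrl}
\tau=-\omega^2\sg{e}{a}-\omega^{2-b}\sg{\dot q}{b}-\omega\dot q+\nu,\qquad a:=\frac{b}{2-b},
\end{equation}
where $\omega>0$ is a gain and $\nu\in\mathbb R^n$ replaces the gravity estimate.

\section{One-sided adaptive finite-time control}\label{s:ctrl}

Define
\[
x:=\sg{e}{a},\qquad r:=\|x\|_\infty,\qquad \chi(z):=\min\{1,(2-z/\bar h)_+\}.
\]
For $r>0$, the adaptation law is
\begin{equation}\label{law}
\dot\nu_i=\eps\,\omega^3r^\gamma\left[\frac{\chi(\nu_i)}4\Big(-\frac{2x_i}{r}-1\Big)_+-\chi(-\nu_i)\Big(\frac{4x_i}{r}+1\Big)_+\right],
\end{equation}
where $\eps>0$ and
\begin{equation}\label{expo}
0\le\gamma<1,\qquad 2-\frac1b\le\gamma\le\frac1{ab}-1 .
\end{equation}
If $\gamma>0$, we set $\dot\nu=0$ at $r=0$, and the whole controller is continuous. If $\gamma=0$, the integrator is discontinuous at $e=0$, and there we allow any value $\dot\nu_i\in\eps\omega^3[-5\chi(-\nu_i),\chi(\nu_i)/4]$. In both cases the torque is a continuous function of time.

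\begin{remark}
If \eqref{holder} holds for some $b$, it holds for every smaller $b$ with $L$ doubled. Hence one may always take $b\le1/2$, and then every $\gamma\in[0,1)$ satisfies \eqref{expo}.
\end{remark}

The essential property of \eqref{law} is that, for $r>0$,
\begin{equation}\label{sign}
\dot\nu_i>0\ \Rightarrow\ x_i<-r/2,\qquad\qquad \dot\nu_i<0\ \Rightarrow\ x_i>-r/4 .
\end{equation}
Each joint is thus driven towards the zone $-r/2\le x_i\le-r/4$, where its integrator stops. The zone closes in on the target only as fast as the largest error decreases.

The factors $\chi$ make the box $\mathcal B:=[-2\bar h,2\bar h]^n$ forward invariant. We take $\mathcal B$ as the state space of the controller; for instance, $\nu(0)=0$ is always admissible. The closed loop is an upper semicontinuous differential inclusion with nonempty compact convex values, so solutions exist from every initial state \cite[\S7]{Filippov}. We do not need uniqueness, since our statements concern all solutions. The set to be stabilized is
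\[
\mathcal A:=\big\{(e,\dot q,\nu):\ e=0,\ \dot q=0,\ h_i^-(q_d)\le\nu_i\le h_i^+(q_d)\ \text{for all } i\big\},
\]
and each of its points is an equilibrium.

\section{Stability analysis}\label{s:stab}

The letter $c$ denotes positive constants that may change from line to line and depend only on $n$, $b$, $\gamma$, $\mu_m$, $\mu_M$ and $L_c$. The threshold $\eps^*\le(4n)^{-1/4}$ below depends only on the same six numbers. It is fixed in the proof of Proposition \ref{p:ugs}.

\begin{assumption}\label{a:gains}
The exponent $\gamma$ satisfies \eqref{expo}, and
\[
0<\eps\le\eps^*,\qquad \omega\ge\max\big\{1,\ (2\bar h)^{1/2},\ L/\eps^2\big\}.
\]
\end{assumption}

In the proofs we use $\omega t$ as time and divide all torques, including $\nu$, $h_i^\pm$ and $\bar h$, by $\omega^2$, without changing the symbols. Then $\bar h\le1/2$, and \eqref{ctrl} and \eqref{law} hold with $\omega=1$. Let $v:=\dot e$ and
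\[
A_i:=\nu_i-h_i^+(q_d)\ \le\ B_i:=\nu_i-h_i^-(q_d),\qquad\text{so that}\quad \dot A_i=\dot B_i=\dot\nu_i .
\]
By \eqref{fric}, $\tau_{fi}=\sigma_iF_i^++(1-\sigma_i)F_i^-$ with $\sigma_i\in[0,1]$, where $\sigma_i=1$ if $v_i>0$ and $\sigma_i=0$ if $v_i<0$. Put $y_i:=\sigma_iA_i+(1-\sigma_i)B_i$. The plant becomes
\begin{equation}\label{cl}
\dot e=v,\qquad M\dot v+C(q,v)v=y-x-\varphi+p .
\end{equation}
Here $p_i$ is the same convex combination of the differences $h_i^\pm(q_d)-h_i^\pm(q)$. The vector $\varphi$ is $\sg{v}{b}+v$ plus the velocity-dependent part of the friction, whose components are at most $\eps^2(\|v\|^b+\|v\|)$ in modulus by \eqref{holder} and Assumption \ref{a:gains}. Since $\sqrt n\,\eps^2\le1/2$,
\begin{equation}\label{bds}
\begin{gathered}
v^\top\varphi\ge\tfrac12\big(\|v\|^{1+b}+\|v\|^2\big),\qquad \|\varphi\|\le c\big(\|v\|^b+\|v\|\big),\\
|p_i|\le\min\{1,\eps^2\|e\|\},\qquad |A_i|,\,|B_i|,\,|y_i|\le3/2 .
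\end{gathered}
\end{equation}
Because $y_i=A_i$ when $v_i>0$ and $y_i=B_i$ when $v_i<0$, we also have
\begin{equation}\label{mono}
v_i(\zeta-y_i)\ge0\qquad\text{for all }\zeta\in[A_i,B_i].
\end{equation}
The kinetic energy is denoted by $K:=\frac12v^\top Mv$.

\begin{proposition}[Uniform boundedness]\label{p:bdd}
Under Assumptions \ref{a:M}--\ref{a:gains}, all maximal solutions are defined for all $t\ge0$. There is a compact forward invariant set $\Omega$ of pairs $(e,v)$, containing the unit ball and contained in a ball of radius $c$, which every solution enters. The entry time and $\sup_t\|(e,v)\|$ are bounded on bounded sets of initial conditions, uniformly in $q_d$ and in the plant.
\end{proposition}

\begin{proof}
Let $\psi(e):=e/(1+\|e\|^2)^{1/2}$ and
\[
V_0:=K+\frac1{1+a}\sum_i|e_i|^{1+a}+d\,\psi(e)^\top Mv,\qquad d>0 .
\]
The derivative of the first two terms is $v^\top(y+p-\varphi)\le-\frac12\|v\|^2+c\|v\|$. The function $\psi$ and its Jacobian have norm at most one, and
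\begin{equation}\label{mom}
\tfrac{d}{dt}(Mv)=C^\top v+y-x-\varphi+p .
\end{equation}
Hence the derivative of $\psi^\top Mv$ is at most $c(1+\|v\|^2)-\psi^\top x$. For a small fixed $d$ we obtain
\[
\dot V_0\le-\frac18\|v\|^2-\frac{d\,\|e\|^{1+a}}{(1+\|e\|^2)^{1/2}}+c .
\]
So $\dot V_0\le-1$ outside a fixed ball, which we take to contain the unit ball. The function $V_0$ lies between two continuous radially unbounded functions of $(e,v)$ that do not depend on the plant or on $q_d$. Let $c_0$ be the maximum of the upper one on that ball. Then $\Omega:=\{V_0\le c_0\}$ has the stated properties.
\end{proof}

We now measure the distance to $\mathcal A$. Let $\pi_i$ be the projection onto $[A_i,B_i]$, let $m:=1+1/a$, and define
\begin{gather*}
D(\xi,\zeta):=\int_{\sg{\zeta}{1/a}}^{\sg{\xi}{1/a}}\big(\sg{u}{a}-\zeta\big)\,du,\qquad W:=K+\sum_iD(x_i,\pi_ix_i),\\
N:=W^{1/m},\qquad R:=\max\{r,N\}.
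\end{gather*}
Thus $W$ is the energy relative to the nearest configuration in which the friction levels at $q_d$ would hold every joint. Lemma \ref{l:tech} in Appendix \ref{app:tech} gives
\begin{equation}\label{wN}
|x_i-\pi_ix_i|\le4N .
\end{equation}
The function $R$ is continuous, vanishes exactly on $\mathcal A$, and is at most $c$ on $\Omega\times\mathcal B$.

For $0<s\le1/100$, call a time interval $I$ \emph{$s$-regular} if $r>0$ on $I$ and, for all $i$ and all $t\le t'$ in $I$,
\begin{subequations}\label{reg}
\begin{gather}
A_i(t)-s\,r(t)\le x_i(t)\le B_i(t)+s\,r(t),\label{R1}\\
x_i(t')\le\max\Big\{x_i(t),\ \max_{[t,t']}A_i\Big\}+s\,r(t),\label{R2}\\
x_i(t')\ge\min\Big\{x_i(t),\ \min_{[t,t']}B_i\Big\}-s\,r(t).\label{R3}
\end{gather}
\end{subequations}
Up to a relative error $s$, this says that $x_i$ stays in $[A_i,B_i]$ and moves only when an endpoint pushes it, as the output of a play operator does. We call joint $i$ \emph{dominant} at a given time if $|x_i|=r$.

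\begin{lemma}[At most one reversal]\label{l:gate}
On an $s$-regular interval $I$, the following hold for all $t\le t'$.
\begin{enumerate}
\item[(a)] $r(t')\le1.02\,r(t)$.
\item[(b)] If $x_i(t)\le-r(t)/2$, then $x_i(t')\le-0.47\,r(t')$. Hence each $\nu_i$ is first nonincreasing and then nondecreasing, where either phase may be absent.
\item[(c)] A dominant joint has $|\dot\nu_i|\ge\eps r^\gamma/4$, and $\eps\int_Ir^\gamma dt\le16n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\bar r:=\max_{[t,t']}r$. By \eqref{sign} and \eqref{R1}, $A_i$ increases only while $A_i<0$, and $B_i$ decreases only while $B_i>-\bar r/2$. So on $[t,t']$,
\[
A_i\le(1+s)r(t),\qquad B_i\ge-\max\{(1+s)r(t),\bar r/2\}.
\]
Now \eqref{R2} and \eqref{R3} give $\bar r\le\max\{(1+s)r(t),\bar r/2\}+s\,r(t)$. Therefore $\bar r\le(1+2s)r(t)$.

(b) Let $t''$ be the last time in $[t,t']$ at which $x_i\le-r/2$. By \eqref{sign}, $A_i$ does not increase on $[t'',t']$. From \eqref{R1}, \eqref{R2} and (a),
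\[
x_i(t')\le x_i(t'')+2s\,r(t'')\le-0.48\,r(t'')\le-0.47\,r(t').
\]
The statement on $\nu_i$ follows from \eqref{sign}.

(c) If $x_i=-r$, then $A_i<0$, so $\nu_i<\bar h$ and $\dot\nu_i=\eps r^\gamma/4$. If $x_i=r$, then $B_i>0$, so $\nu_i>-\bar h$ and $\dot\nu_i=-5\eps r^\gamma$. By (b) and $|\nu_i|\le1$, each $\nu_i$ has total variation at most $4$ on $I$. Some joint is dominant at every time, so $\frac\eps4\int_Ir^\gamma dt\le4n$.
\end{proof}

\begin{proposition}[Stability and asymptotic regulation]\label{p:ugs}
Under Assumptions \ref{a:M}--\ref{a:gains}, the set $\mathcal A$ is forward invariant and stable. For every solution there are times $t_*\le T\le\infty$ such that $[t_*,T)$ is $1/100$-regular, $R(t)\to0$ as $t\to T$, and $R(t)=0$ for $t\ge T$. The time $t_*$ exceeds the entry time into $\Omega$ by at most $c$.
\end{proposition}

\begin{proof}
We use two claims, proved in Appendix \ref{app:proofs}. The first says that the PD loop soon makes the energy small relative to the position error. The second says that, from then on, inertial coupling moves a joint very little against friction, even during a long stick phase.

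\begin{claim}\label{c:slow}
For each $\eta\in(0,1/48]$ there are $\eps_\eta,S_\eta>0$ with the following property. Let $\eps\le\eps_\eta$, and let a solution lie in $\Omega$ at time $t_0$. Then there are $t_*\in[t_0,t_0+S_\eta]$ and $T\in[t_*,\infty]$ such that
\[
R\le17R(t_0)\ \text{ on }[t_0,t_*],\qquad r>0\ \text{ and }\ N\le6\eta r\ \text{ on }[t_*,T),
\]
and $R(T)=0$ if $T<\infty$.
\end{claim}

\begin{claim}\label{c:window}
There is $\eta_0>0$ with the following property. Let $\eps\le\eta\le\eta_0$ and $\rho>0$. Let $I$ be a compact interval on which the solution lies in $\Omega$, with $N\le6\eta r$ and $0.9\rho\le r\le1.1\rho$. If $\eps\rho^\gamma|I|\le20n$, then $I$ is $1/1100$-regular.
\end{claim}

Apart from the indicated dependence on $\eta$, these constants depend only on the six numbers listed at the start of this section. We fix
\[
\eta:=\min\{\eta_0,1/48\},\qquad \eps^*:=\min\{\eta,\eps_\eta,(4n)^{-1/4}\}.
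\]

Take $t_0$, $t_*$ and $T$ as in Claim \ref{c:slow}, and suppose that $t_*<T$. Put $u_0:=t_*$ and $\rho:=r(u_0)$. Let $u_1$ be the first later time $t$ at which $r=0.9\rho$, or $r=1.1\rho$, or $\eps\rho^\gamma(t-u_0)=20n$. We have $u_1<T$, because $r(T)=0$ if $T$ is finite. By Claim \ref{c:window}, $[u_0,u_1]$ is $1/1100$-regular. Lemma \ref{l:gate}(a) excludes the second alternative. Lemma \ref{l:gate}(c) excludes the third, since $16n/0.9<20n$. Hence $r(u_1)=0.9\rho$.

Repeating the argument gives $1/1100$-regular intervals $[u_k,u_{k+1}]$ with $r(u_k)=0.9^k\rho$, on which $r\ge r(u_{k+1})$. As $r$ is continuous and positive on $[t_*,T)$, we have $u_k\to T$. So $R=r\to0$ as $t\to T$.

Let $t\in[u_k,u_{k+1})$ and $t\le t'<T$. Apply \eqref{R2}, or \eqref{R3}, successively on the pieces into which the times $u_j$ cut $[t,t']$. The errors add up to at most
\[
\frac1{1100}\Big(r(t)+\sum_{j>k}r(u_j)\Big)=\frac{r(t)+10\,r(u_{k+1})}{1100}\le\frac{r(t)}{100}.
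\]
Thus $[t_*,T)$ is $1/100$-regular. By Lemma \ref{l:gate}(a), whether or not $t_*<T$,
\begin{equation}\label{stab}
R(t)\le18R(t_0)\qquad\text{for }t_0\le t<T .
\end{equation}

Suppose that a solution leaves $\mathcal A$. Then there are $t_1<t_2$ with $R(t_1)=0$ and $R>0$ on $(t_1,t_2]$. Choose $t_0\in(t_1,t_2)$ with $18R(t_0)<R(t_2)$. The corresponding $T$ exceeds $t_2$, which contradicts \eqref{stab}. Hence $\mathcal A$ is forward invariant, and \eqref{stab} holds for all $t\ge t_0$. This gives stability, because $\Omega\times\mathcal B$ is a compact invariant neighborhood of $\mathcal A$ on which $R$ is continuous and vanishes exactly on $\mathcal A$.
\end{proof}

We can now prove the main result.

\begin{theorem}[Global FT regulation with dry friction]\label{t:main}
Let \eqref{expo} hold. There is $\eps^*>0$, depending only on $n$, $b$, $\gamma$, $\mu_m$, $\mu_M$ and $L_c$, with the following property. Let $0<\eps\le\eps^*$ and $\omega\ge\max\{1,(2\bar h)^{1/2},L/\eps^2\}$. Consider any system \eqref{plant}--\eqref{fric} satisfying Assumptions \ref{a:M} and \ref{a:F}, any $q_d\in\mathbb R^n$, and the controller \eqref{ctrl}, \eqref{law} with $\nu(0)\in\mathcal B$.
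\begin{enumerate}
\item[(i)] The set $\mathcal A$ is stable, and solutions are uniformly bounded on bounded sets of initial conditions.
\item[(ii)] Every solution reaches $\mathcal A$ at a finite time and stays there. From that time on $q=q_d$ and $\dot q=0$, and, if $\gamma>0$, the torque is constant.
\item[(iii)] If $\gamma=0$, the settling time is bounded on bounded sets of $(e(0),\dot q(0))$, uniformly in $\nu(0)$, in $q_d$ and in the plant.
\end{enumerate}
\end{theorem}

\begin{proof}
Item (i) is contained in Propositions \ref{p:bdd} and \ref{p:ugs}. Let $t_*$ and $T$ be as in Proposition \ref{p:ugs}. If $\gamma=0$, Lemma \ref{l:gate}(c) gives $T\le t_*+16n/\eps$, which proves (iii).

For (ii), we may assume that $t_*<T$. The function
\[
J(t):=\eps\int_t^Tr(u)^\gamma\,du,\qquad t\in[t_*,T),
\]
is positive, and it is finite by Lemma \ref{l:gate}(c). We shall show that
\begin{equation}\label{goal}
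J(t)\le5n\,r(t)\qquad\text{for all $t$ near }T,
\end{equation}
where ``near $T$'' means ``sufficiently large'' if $T=\infty$. This suffices. Indeed, \eqref{goal} gives $\dot J\le-\eps(J/5n)^\gamma$, so the positive function $J^{1-\gamma}$ decreases at least at a fixed rate, and $T<\infty$.

Call a joint \emph{low} if $x_i\le-r/2$ at some time in $[t_*,T)$, and \emph{high} otherwise.

\smallskip\noindent\emph{Low joints.} Let $i$ be low. By Lemma \ref{l:gate}(b), $x_i\le-0.47r$ near $T$. There, $0\le\dot\nu_i\le\eps r^\gamma/4$, and $A_i\le-0.46r$ by \eqref{R1}. Since $r\to0$, for each $t$ near $T$ there is $t_1<t$ in this range with $r(t_1)=4r(t)$. Inequality \eqref{R2} on $[t_1,t]$ gives
\[
-r(t)\le x_i(t)\le\max\{-1.88\,r(t),\,A_i(t)\}+0.04\,r(t),
\]
so $A_i(t)\ge-1.04\,r(t)$. In particular $A_i\to0$, and near $T$
\begin{equation}\label{low}
0.46\,r(t)\le|A_i(t)|=\int_t^T\dot\nu_i\,du\le\min\{1.04\,r(t),\ J(t)/4\}.
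\end{equation}

\smallskip\noindent\emph{High joints.} Let $j$ be high. Then $A_j$ and $B_j$ are nonincreasing. By \eqref{R1} and \eqref{R2}, $x_j(t')\le x_j(t)+0.02\,r(t)$ for $t\le t'$. Letting $t'\to T$ gives $x_j\ge-0.02\,r$ on $[t_*,T)$. Also, $B_j\ge x_j-0.01r\to0$, so $B_j\ge0$ throughout, and $\chi(-\nu_j)=1$. Hence $\dot\nu_j\le-0.92\,\eps r^\gamma$ and $B_j\ge0.92J$.

Suppose that $j$ is dominant at a time $t_1$, so that $x_j(t_1)=r(t_1)$. Let $t>t_1$ satisfy $r(t)=r(t_1)/2$. By \eqref{R3},
\[
r(t)\ge x_j(t)\ge\min\{2r(t),B_j(t)\}-0.02\,r(t).
\]
Therefore $B_j(t)\le1.02\,r(t)$, and at this time
\begin{equation}\label{high}
J(t)\le1.2\,r(t).
\end{equation}

\smallskip\noindent\emph{Proof of \eqref{goal}.} Suppose first that all joints are high. Every $t$ near $T$ is preceded by a time $t_1\ge t_*$ with $r(t_1)=2r(t)$, and some joint is dominant at $t_1$. So \eqref{high} holds for all $t$ near $T$.

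Suppose now that some joint is low. Then \eqref{low} gives $J\ge1.84\,r$ near $T$. In view of \eqref{high}, no high joint is dominant near $T$. At each such time, therefore, some low joint has $\dot\nu_i=\eps r^\gamma/4$, and the other low joints have $\dot\nu_i\ge0$. By \eqref{low},
\[
J(t)\le4\sum_{i\ \mathrm{low}}|A_i(t)|\le4.16\,n\,r(t).
\]
This proves \eqref{goal}. Finally, on $\mathcal A$ we have $\tau=\nu$, and $\dot\nu=0$ if $\gamma>0$.
\end{proof}

\begin{remark}
Nothing is identified by this controller. The final value of $\nu$ is only some torque at which friction holds the load. The proof uses no lower bound on the friction, so the same controller works whether or not friction is present.
\end{remark}

\section{Examples and limitations}\label{s:ex}

\subsection{Case 1: A two-link arm with Coulomb friction}

The arm simulated in \cite{CML} has
\[
g_1=\delta_4\sin(q_1+q_2)+\delta_5\sin q_1,\qquad g_2=\delta_4\sin(q_1+q_2),
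\]
with $\delta_4,\delta_5>0$, and Coulomb levels $0.5$ and $0.4$. It satisfies Assumption \ref{a:M}. It satisfies Assumption \ref{a:F} for every $b$, with any $\bar h\ge\delta_4+\delta_5+0.5$ and $L\ge\sqrt2\,\delta_4+\delta_5$. The exponents $a=1/3$ and $b=1/2$ used there are admissible with every $\gamma\in[0,1)$. With exact measurements and gains as in Theorem \ref{t:main}, the arm reaches any set-point in finite time. We have not evaluated $\eps^*$ numerically, and the value given by the proof is conservative.

\subsection{Case 2: A jump of the friction at breakaway}

Consider the unit mass $\ddot q=\tau-\tau_f$ with $q_d=0$. Let $\tau_f=F_c\operatorname{sign}(\dot q)$ for $\dot q\ne0$, and $|\tau_f|\le F_s$ for $\dot q=0$, where $F_s\ge F_c\ge0$. We adopt the usual rule that a mass at rest stays at rest while $|\tau|<F_s$. Consider any controller
\begin{equation}\label{gen}
\tau=k(q,\dot q,\xi),\qquad\dot\xi\in G(q,\dot q,\xi),\qquad\xi\in\mathbb R^l,
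\end{equation}
with $k$ continuous and $G$ locally bounded. The model \eqref{fric} corresponds to $F_s=F_c$. This restriction cannot be removed from Theorem \ref{t:main}.

\begin{proposition}[No stabilization under a jump]\label{p:jump}
If $F_s>F_c$, no controller \eqref{gen} makes a nonempty compact subset of $\{q=\dot q=0\}$ asymptotically stable.
\end{proposition}

\begin{proof}
Suppose that such a set exists, and let $\Delta:=F_s-F_c$. Solutions starting near it stay in a compact set, on which all state derivatives are bounded and $k$ is uniformly continuous. So there is $t_\Delta>0$, common to these solutions, such that $\tau$ changes by at most $\Delta/2$ over any interval of length $t_\Delta$.

Start at rest, arbitrarily close to the set, with $q\ne0$. By attractivity, $t_b:=\inf\{t:\dot q(t)\ne0\}$ is finite. We have $|\tau(t_b)|\ge F_s$, say $\tau(t_b)\ge F_s$. Then $\tau\ge F_c+\Delta/2$ on $[t_b,t_b+t_\Delta]$, so $\ddot q\ge\Delta/2$ there whenever $\dot q\ne0$. Thus $\dot q$ cannot become negative, and it is positive at times arbitrarily close to $t_b$. It follows that $\dot q(t_b+t_\Delta)\ge\Delta t_\Delta/2$. This bound does not depend on the initial state, which contradicts stability.
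\end{proof}

\subsection{Case 3: Uniformity of the settling time}

Now let $F_s=F_c=F$. The next statement explains why Theorem \ref{t:main}(iii) uses a discontinuous integrator.

\begin{proposition}[Unbounded settling time]\label{p:nonunif}
Let $G$ in \eqref{gen} be single-valued and continuous, and suppose that $\dot\xi=G(0,0,\xi)$, $\xi(0)=\xi_0$, has a unique forward solution. Suppose that, for some friction level $F_0$, the closed loop has a solution from $(0,0,\xi_0)$ with $q(t)=0$ for all $t\ge0$. Then, for every $F>F_0$ and $S>0$, every solution from $(q_0,0,\xi_0)$ with $|q_0|$ small enough has $q\equiv q_0$ on $[0,S]$.
\end{proposition}

\begin{proof}
The unique solution $\xi^0$ exists for all $t\ge0$ and satisfies $|k(0,0,\xi^0)|\le F_0$. For a continuous differential equation, uniqueness implies continuous dependence on parameters \cite[Ch.~II, Thm.~3.2]{Hartman}. So, for small $|q_0|$, every solution of $\dot\xi=G(q_0,0,\xi)$ from $\xi_0$ exists on $[0,S]$ and satisfies $|k(q_0,0,\xi)|<F$ there. In closed loop, the mass is at rest until $|\tau|$ first reaches $F$, and until then $\xi$ solves this equation. That time therefore exceeds $S$.
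\end{proof}

In particular, this applies to \eqref{law} with $\gamma>0$ and $|\nu(0)|<F$. The settling time is then finite for every $q_0\neq0$, but it tends to infinity as $q_0\to0$.

\section{Conclusions}\label{s:concl}

Unknown dry friction does not force a choice between a discontinuous torque and merely asymptotic convergence. For fully actuated EL systems with known bounds and H\"older Stribeck curves, a suitably tuned FT-PD law with one-sided integrators reaches any set-point in finite time, without a model and without excitation. The settling time is uniform on bounded sets when the integrator is discontinuous at the target. Already for a point mass, stability is lost if the friction jumps at breakaway. Stribeck curves that are continuous but not H\"older lie between our positive and negative results. Prescribed torque limits, position-only feedback and dynamic friction models are not treated here.

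\appendix

\section{Proof details}\label{app:proofs}

On $\Omega$, both $r$ and $\|v\|$ are at most $c$, and $\|p\|\le c\eps^2r^{1/a}$. Young's inequality gives $v^\top p\le\frac14\|v\|^{1+b}+c\|p\|^{1+1/b}$. The bound $\gamma\le1/(ab)-1$ in \eqref{expo} says that $(1+1/b)/a\ge m+\gamma$. Hence \eqref{law}, \eqref{cl}, \eqref{bds} and \eqref{mom} imply, on $\Omega$,
\begin{subequations}\label{E}
\begin{gather}
\dot K\le v^\top(y-x)-\tfrac14\|v\|^{1+b}+c\,\eps^2r^{m+\gamma},\label{E1}\\
\big\|\tfrac{d}{dt}(Mv)-(y-x)\big\|\le c\big(\|v\|^b+\eps r\big),\qquad\|\dot\nu\|\le c\,\eps r^\gamma.\label{E2}
\end{gather}
\end{subequations}

\subsection{Proof of Claim \ref{c:slow}}

Let $\kappa:=1/b-1=1/a-1/b>0$.

\smallskip\noindent\emph{Step 1: one transient of the PD loop.} We show that there is $S\ge1$, depending on $\eta$, such that the following holds for all small $\eps$. If the solution is in $\Omega$ at a time $t_0$ with $R_0:=R(t_0)>0$, and $t_1:=t_0+SR_0^\kappa$, then for $t\in[t_0,t_1]$
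\begin{equation}\label{step}
\begin{gathered}
\|x(t)-x(t_0)\|_\infty\le8\big(N(t_0)+\eta R_0\big),\\
N(t)\le N(t_0)+\eta R_0,\qquad N(t_1)\le\eta R_0 .
\end{gathered}
\end{equation}

Divide $x$, $y$, $\nu$, $A$, $B$ by $R_0$. Divide $e$ by $R_0^{1/a}$, $v$ by $R_0^{1/b}$, and $t-t_0$ by $R_0^\kappa$. Since $m=2/b$, this divides $K$ and $W$ by $R_0^m$. The relation $\dot e=v$, the bounds on $M$ and \eqref{mono} are preserved. So is \eqref{E}, except that the last term of \eqref{E1} gains a factor $R_0^{\gamma+\kappa}$ and the bound on $\dot\nu$ gains a factor $R_0^{\gamma+\kappa-1}$. Both exponents are nonnegative by \eqref{expo}, so both factors are at most $c$. We use only these relations in this step. We may therefore assume that $t_0=0$ and $R_0=1$.

Assume that $\eps S\le1$, and work on the largest interval $[0,t']\subset[0,S]$ on which $r\le20$. Let $\bar x_i$ be the value of $\pi_ix_i$ at time $0$, and put
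\[
E:=K+\sum_iD(x_i,\bar x_i),\qquad\text{so that}\quad E(0)=W(0)\le1 .
\]
The point $\bar x_i+\nu_i(t)-\nu_i(0)$ lies in $[A_i(t),B_i(t)]$, and $\|\nu(t)-\nu(0)\|\le c\eps S$. By \eqref{mono}, \eqref{E1} and Young's inequality,
\[
\dot E\le v^\top(\nu(t)-\nu(0))-\tfrac14\|v\|^{1+b}+c\eps\le-\tfrac18\|v\|^{1+b}+c\eps S .
\]
If $c\eps S^2\le\eta^m$, we get
\begin{equation}\label{Ebd}
E(t)+\frac18\int_0^t\|v\|^{1+b}du\le W(0)+\eta^m\le2 .
\end{equation}
By Lemma \ref{l:tech}, $|x_i(t)-\bar x_i|\le4(N(0)+\eta)$. This gives the first bound in \eqref{step}. In particular $r\le17$, so $t'=S$.

Put $w_i:=x_i-\pi_ix_i$ and $z_i:=e_i-\sg{\pi_ix_i}{1/a}$. Since $|w_i|\le|x_i-\bar x_i|+c\eps S$, the quantities $\pi_ix_i$, $z_i$ and $v_i$ are bounded by $c$. By Lemma \ref{l:tech}, \eqref{E} and \eqref{mono},
\begin{equation}\label{Wdot}
\dot W\le\sum_iv_i(y_i-\pi_ix_i)-z^\top\dot\nu+c\eps\le c\eps .
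\end{equation}
For small $\eps$, this gives the second bound in \eqref{step}.

For the third bound, note that $z_i=(e_i-\sg{B_i}{1/a})_+-(\sg{A_i}{1/a}-e_i)_+$ is absolutely continuous. Where $z_i\ne0$, the relevant endpoint equals $\pi_ix_i$ and is bounded. Hence $|\dot z_i|\le|v_i|+c\eps$ almost everywhere. Since $y_i\in[A_i,B_i]$, we have
\[
z_i(y_i-x_i)\le-z_iw_i\le-D(x_i,\pi_ix_i).
\]
Using \eqref{E2} and $K\le c\|v\|^b$, we find
\[
\tfrac{d}{dt}\big(z^\top Mv\big)\le-W+c\big(\|v\|^b+\eps\big).
\]
H\"older's inequality and \eqref{Ebd} give $\int_0^S\|v\|^bdt\le cS^{1/(1+b)}$. As $z^\top Mv$ is bounded, $\int_0^SW\,dt\le cS^{1/(1+b)}+c\eps S$. Combining this with \eqref{Wdot} gives
\[
W(S)\le cS^{-b/(1+b)}+c\eps S .
\]
Choose first $S$ large and then $\eps_\eta$ small, so that the right-hand side is at most $\eta^m$ and the earlier restrictions on $\eps$ hold. This proves \eqref{step}.

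\smallskip\noindent\emph{Step 2: iteration.} Undo the scaling of Step 1 and define $t_{k+1}:=t_k+SR(t_k)^\kappa$. By \eqref{step}, $R\le17R(t_k)$ on $[t_k,t_{k+1}]$. Call $t_k$ \emph{slow} if $r(t_k)>0$ and $N(t_k)\le2\eta r(t_k)$. By the last bound in \eqref{step}, if $t_{k+1}$ is not slow, then $R(t_{k+1})\le R(t_k)/2$.

If no $t_k$ is slow, the $t_k$ converge to a finite time at which $R=0$, and we take both $t_*$ and $T$ to be this limit. Otherwise, let $t_*$ be the first slow time. In both cases $R\le17R(t_0)$ on $[t_0,t_*]$, and
\[
t_*-t_0\le\frac{SR(t_0)^\kappa}{1-2^{-\kappa}}\le cS=:S_\eta .
\]

If $t_k$ is slow, then $R(t_k)=r(t_k)$. On $[t_k,t_{k+1}]$, \eqref{step} gives $r\ge(1-24\eta)r(t_k)\ge r(t_k)/2$ and $N\le3\eta r(t_k)\le6\eta r$. It also gives $N(t_{k+1})\le\eta r(t_k)\le2\eta r(t_{k+1})$, so $t_{k+1}$ is slow. Take $T:=\lim t_k$. If $T<\infty$, then $R(t_k)\to0$, and so $R(T)=0$. \qed

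\subsection{Proof of Claim \ref{c:window}}

By \eqref{wN}, $|x_i-\pi_ix_i|\le24\eta r\le27\eta\rho$ on $I$. This gives \eqref{R1} for small $\eta$. Assume that $540\eta\le1/2$, and define
\[
Q(\xi):=\xi-540\,\eta\,(\xi+\rho/3).
\]
This is a slight contraction towards the point $-\rho/3$, which lies inside the dead zone of \eqref{law} throughout $I$. Let $\Phi_i^Q$ be as in Lemma \ref{l:tech}.

If $\dot\nu_i>0$, then $x_i<-0.45\rho$ by \eqref{sign}. So $x_i+\rho/3<-\rho/20$, and $Q(x_i)\ge x_i+27\eta\rho\ge A_i$. If $\dot\nu_i<0$, then $x_i>-0.275\rho$. So $x_i+\rho/3>\rho/20$, and $Q(x_i)\le x_i-27\eta\rho\le B_i$. In both cases, \eqref{dPhi} gives
\begin{equation}\label{noinput}
\frac{\partial\Phi_i^Q}{\partial\nu_i}\,\dot\nu_i\le0 .
\end{equation}
The integrators therefore supply nothing to the modified energy
\[
V:=K+\sum_i\Big[\Phi_i^Q+\int_0^{e_i}\big(\sg{u}{a}-Q(\sg{u}{a})\big)\,du\Big].
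\]

We have $|Q(x_i)-x_i|\le c\eta\rho$. Hence there is a fixed constant $c_1$ with
\begin{equation}\label{close}
|\pi_iQ(x_i)-x_i|\le c_1\eta\rho .
\end{equation}
Each integral in $V$, including those that define $\Phi_i^Q$, has an integrand bounded by $c\eta\rho$ and supported on an interval of length at most $c\rho^{1/a}$. Also, $K\le N^m\le c\eta\rho^m$. So $|V|\le c\eta\rho^m$ on $I$. By \eqref{E1}, \eqref{noinput} and \eqref{dPhi},
\[
\dot V\le-\sum_iv_i\big(\pi_iQ(x_i)-y_i\big)+c\,\eps^2\rho^{m+\gamma}.
\]
Each term of the sum is nonnegative by \eqref{mono}. Since $\eps\rho^\gamma|I|\le20n$ and $\eps\le\eta$, integration yields
\begin{equation}\label{slip}
\int_Iv_i\big(\pi_iQ(x_i)-y_i\big)\,dt\le c\,\eta\rho^m\qquad\text{for every }i .
\end{equation}

Fix $t\le t'$ in $I$ and put $X:=\max\{x_i(t),\max_{[t,t']}A_i\}+c_1\eta\rho$. On $[t,t']$,
\[
v_i\,(x_i-X)_+\le v_i\big(\pi_iQ(x_i)-y_i\big).
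\]
For $v_i\le0$ this follows from \eqref{mono}. For $v_i>0$ it follows from $y_i=A_i$, $\pi_iQ(x_i)\ge A_i$ and \eqref{close}. If $x_i(t')>X$, the integral of the left-hand side over $[t,t']$ equals $D(x_i(t'),X)$. By \eqref{slip} and Lemma \ref{l:tech}, we have in any case
\[
x_i(t')\le X+c\,\eta^{1/m}\rho .
\]
As $\rho\le r(t)/0.9$, this gives \eqref{R2} with $s=1/1100$ when $\eta_0$ is small.

For \eqref{R3}, put $X':=\min\{x_i(t),\min_{[t,t']}B_i\}-c_1\eta\rho$. Since $y_i=B_i$ for $v_i<0$, the integrand in \eqref{slip} is also at least $-v_i(X'-x_i)_+$ on $[t,t']$. The same integration gives $x_i(t')\ge X'-c\eta^{1/m}\rho$. \qed

\section{A technical lemma}\label{app:tech}

\begin{lemma}\label{l:tech}
For all real $\xi$ and $\zeta$,
\[
\big(|\xi-\zeta|/4\big)^m\le D(\xi,\zeta)\le(\xi-\zeta)\big(\sg{\xi}{1/a}-\sg{\zeta}{1/a}\big).
\]
For a strictly increasing affine map $Q$, the function
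\[
\Phi_i^Q(e_i,\nu_i):=\int_{e_i}^\infty\big(A_i-Q(\sg{u}{a})\big)_+du+\int_{-\infty}^{e_i}\big(Q(\sg{u}{a})-B_i\big)_+du
\]
is of class $C^1$, with
\begin{equation}\label{dPhi}
\begin{aligned}
\partial\Phi_i^Q/\partial e_i&=Q(x_i)-\pi_iQ(x_i),\\
\partial\Phi_i^Q/\partial\nu_i&=\big(\sg{Q^{-1}(A_i)}{1/a}-e_i\big)_+-\big(e_i-\sg{Q^{-1}(B_i)}{1/a}\big)_+ .
\end{aligned}
\end{equation}
If $Q$ is the identity, then $\Phi_i^Q=D(x_i,\pi_ix_i)$, and the two derivatives are $x_i-\pi_ix_i$ and $\sg{\pi_ix_i}{1/a}-e_i$.
\end{lemma}

\begin{proof}
By symmetry, assume that $\xi>\zeta$. The integrand defining $D$ lies in $[0,\xi-\zeta]$, which gives the upper bound. It is at least $(\xi-\zeta)/2$ between $\sg{(\xi+\zeta)/2}{1/a}$ and $\sg{\xi}{1/a}$. This interval has length at least $2^{1-1/a}((\xi-\zeta)/2)^{1/a}$, by the standard inequality $|\sg{\alpha}{p}-\sg{\beta}{p}|\ge2^{1-p}|\alpha-\beta|^p$ for $p\ge1$. Hence $D\ge4^{-1/a}(\xi-\zeta)^m\ge((\xi-\zeta)/4)^m$.

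Both integrals defining $\Phi_i^Q$ have bounded support. The derivative in $e_i$ comes from the limits of integration. The derivative in $\nu_i$ is the length of the set on which the first integrand is positive, minus that of the set on which the second is positive. These are the expressions in \eqref{dPhi}, and they are continuous. The last statement follows by considering the cases $x_i<A_i$, $x_i\in[A_i,B_i]$ and $x_i>B_i$.
\end{proof}

\end{document}
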